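\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{fullpage}

\newcommand\cP{\mathcal{P}}
\newcommand\cX{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand{\1}{\mathds{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\title{A Direct Proof of the Transfer Theorem for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the transfer theorem of adaptive data analysis, in the quantitative form due to Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld. The theorem says that if a differentially private mechanism is accurate on its sample, then with high probability it is accurate on the distribution. We deduce it from the folklore fact that a privately chosen query generalizes \emph{in expectation}, applied to one query: the worst query if the mechanism has failed, and the zero query otherwise. The proof needs neither posterior distributions nor repeated runs of the mechanism.

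The resulting bound is also stronger. An $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-sample accurate mechanism has error at most $\alpha+\epsilon+\gamma$ except with probability $(\beta+\delta)/\gamma$, for every $0<\gamma\le 1$.
\end{abstract}

\section{Introduction}
An analyst who chooses each question after seeing the answers to earlier ones can overfit a dataset very quickly. \citet{DFHPRR15} discovered that differential privacy protects against this. Their \emph{transfer theorem} reduces the statistical problem to an algorithmic one: to be accurate on the distribution, a mechanism need only be private and accurate on the sample. With the sharper analysis of \citet{BNSSSU16}, it follows that $\tilde O(\sqrt{k}/\alpha^2)$ samples suffice to answer $k$ adaptive queries to within $\alpha$.

The simplest proof we know of is due to \citet{JLNRSS20}. Their main theorem states that for an $(\epsilon,\delta)$-differentially private and $(\alpha,\beta)$-sample accurate mechanism, the answers $a_j$ to linear queries $q_j$ about a distribution $\cP$ satisfy
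\begin{equation}\label{eq:jung}
\Pr\Big[\max_j|a_j-q_j(\cP)|>\alpha+(e^\epsilon-1)+c+2d\Big]\le\frac{\beta}{c}+\frac{\delta}{d},
\end{equation}
where $c,d>0$ are free parameters. In this paper we prove a stronger bound in two paragraphs, starting from the definitions.

\subsection{Proof Techniques}
\paragraph{Prior Work}
If a query $f$ with values in $[0,1]$ is chosen privately from a sample $S$, then redrawing one record shows that
\begin{equation}\label{eq:folklore}
\E[f(S)]\le e^\epsilon\,\E[f(\cP)]+\delta.
\end{equation}
This observation is folklore, usually credited to McSherry (see \citealp{DFHPRR15,BNSSSU16}). It bounds the bias by about $\epsilon+\delta$. Markov's inequality then gives a failure probability proportional to $\epsilon$, which is far too large, and the work in earlier proofs goes into doing better.

\citet{DFHPRR15} estimate higher moments. \citet{BNSSSU16} introduce a \emph{monitor}, which runs many independent copies of the interaction and selects the worst query from all of them; they extend the bias bound to algorithms that select among several datasets. \citet{JLNRSS20} pass through the posterior distribution of the dataset given the transcript. They prove a resampling lemma and use it in a tail bound for the distance from the answers to the posterior means. A second tail bound, for the distance from the posterior means to the truth, is proved by contradiction: they construct a set of record--transcript pairs and compare its joint and product measures. A union bound joins the two halves.

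\paragraph{Our Approach}
Inequality \eqref{eq:folklore} is already strong enough, because the loss due to $\epsilon$ is \emph{multiplicative}. A query that vanishes outside an event of probability $p$ has bias at most $\epsilon p+\delta$. Moreover, once $\cP$ is fixed, the transcript alone determines whether the mechanism has failed. So let $p$ be the probability that some answer is off by more than $\alpha+\epsilon+\gamma$. Let $f$ be the worst query when this happens, complemented if necessary so that its answer is too high, and let $f=0$ otherwise. This query is chosen privately, and sample accuracy forces its bias to be at least $(\epsilon+\gamma)p-\beta$. Hence
\[
(\epsilon+\gamma)p-\beta\le\epsilon p+\delta ,
\]
and $\epsilon$ cancels. For answers in $[0,1]$ this is the whole proof. Arbitrary real answers cost one more sentence.

Several of the ingredients have appeared before. Using knowledge of $\cP$ to select the worst query is part of the monitor argument of \citet{BNSSSU16}, and a dummy option of value zero appears in the many-copy arguments of \citet{SU17} and \citet{FS17}. An estimate of the form $(e^\epsilon-1)p+\delta$ occurs inside the proof of Lemma~3.4 of \citet{JLNRSS20}, with $p$ the probability that a posterior mean has moved far.\footnote{We follow the numbering of their arXiv version of September 2019.} Our contribution is to see such an estimate as a case of \eqref{eq:folklore}, and to apply it to the failure event itself. The posterior, the resampling lemma and both intermediate tail bounds then become unnecessary.

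\subsection{Further Related Work}
\citet{HU14} and \citet{SU15} showed that the $\sqrt k$ growth in sample size cannot be avoided in general. The posterior method has been developed further by \citet{SL23}, who obtain guarantees that scale with the variance of the queries, and by \citet{SNJ23}, who obtain sharp bounds for auditing privacy in a single training run. \citet{Bla23} shows that subsampling can take the place of added noise.

\section{Preliminaries}
Fix a distribution $\cP$ on a domain $\cX$, and let $S=(S_1,\dots,S_n)\sim\cP^n$. A \emph{linear query} is a function $q:\cX\to[0,1]$. Its values on the sample and on the distribution are
\[
q(S)=\frac1n\sum_{i=1}^n q(S_i)\qquad\text{and}\qquad q(\cP)=\E_{x\sim\cP}[q(x)].
\]
A mechanism $M$ holding $S$ interacts with an analyst for $k$ rounds. In round $j$ the analyst, who sees only the earlier rounds, asks a query $q_j$, and $M$ replies with $a_j\in\mathbb{R}$. Both parties may be randomized and keep state. We write $\Pi=I(S)=((q_1,a_1),\dots,(q_k,a_k))$ for the random transcript and $\pi$ for a value of it. Unless we say otherwise, probabilities are over the sample and all coins. All functions are assumed measurable.

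\begin{definition}
$M$ is \emph{$(\alpha,\beta)$-sample accurate} if, whatever the analyst and the distribution, the event
\[
B=\Big\{\max_j|a_j-q_j(S)|\ge\alpha\Big\}
\]
has probability at most $\beta$.
\end{definition}

\begin{definition}[\citealp{DMNS06,DKMMN06}]
$M$ is \emph{$(\epsilon,\delta)$-differentially private} if, for every analyst, every two fixed datasets $s,s'\in\cX^n$ differing in at most one record, and every set $T$ of transcripts,
\[
\Pr[I(s)\in T]\le e^\epsilon\Pr[I(s')\in T]+\delta.
\]
\end{definition}

\section{A Direct Proof of the Transfer Theorem}
\subsection{A Transfer Theorem with One Parameter}

\begin{theorem}[Transfer Theorem]\label{thm:main}
Let $M$ be $(\epsilon,\delta)$-differentially private and $(\alpha,\beta)$-sample accurate for linear queries. For every analyst, every $\cP$ and every $0<\gamma\le1$,
\[
\Pr\Big[\max_j|a_j-q_j(\cP)|>\alpha+\epsilon+\gamma\Big]\le\frac{\beta+\delta}{\gamma}.
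\]
\end{theorem}

Privacy enters only through the following lemma. It is the folklore bound \eqref{eq:folklore} for a query that has been set to zero outside an event.

\begin{lemma}\label{lem:bias}
Let $M$ be $(\epsilon,\delta)$-differentially private. If a linear query $q$ and an event $F$ are both determined by the transcript, then
\[
\E\big[\1_F\cdot(q(S)-q(\cP)-\epsilon)\big]\le\delta.
\]
\end{lemma}
\begin{proof}
Write $f_\Pi=\1_F\cdot q$. Fix $i$, and let $S'$ be $S$ with its $i$th record redrawn independently from $\cP$. For fixed $S$ and $S'$, apply differential privacy to the set $\{\pi: f_\pi(S_i)>t\}$. Integrating over $t\in[0,1]$ and then over $S,S'$ gives
\begin{equation}\label{eq:swap}
\E[f_{I(S)}(S_i)]\le e^\epsilon\,\E[f_{I(S')}(S_i)]+\delta=e^\epsilon\,\E[f_\Pi(\cP)]+\delta,
\end{equation}
where the equality holds because $I(S')$ is distributed as $\Pi$ and is independent of $S_i$. Average over $i$ and divide by $e^\epsilon$ to get $\E[\1_F\cdot(e^{-\epsilon}q(S)-q(\cP))]\le\delta$. Finally, $e^{-\epsilon}q(S)\ge(1-\epsilon)q(S)\ge q(S)-\epsilon$.
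\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Among the $2k$ pairs $(q_j,a_j)$ and $(1-q_j,1-a_j)$, let $(q,a)$ be the first that maximizes $a-q(\cP)$. The event to be bounded is $E=\{a-q(\cP)>\alpha+\epsilon+\gamma\}$. Put $F=E\cap\{a-\alpha\le1\}$, and note that $a-\alpha<q(S)$ unless $B$ occurs. We claim that at every outcome
\begin{equation}\label{eq:pointwise}
\gamma\,\1_E\le\1_B+\1_F\cdot(q(S)-q(\cP)-\epsilon).
\end{equation}
Outside $E$ this is trivial. On $F$ we have $\1_B+q(S)\ge a-\alpha$ whether or not $B$ occurs, so the right side is at least $a-\alpha-q(\cP)-\epsilon>\gamma$. On $E\setminus F$ we have $a-\alpha>1\ge q(S)$, so $B$ occurs and the right side is $1\ge\gamma$. Since $\cP$ is fixed, $q$ and $F$ are determined by the transcript. Taking expectations in \eqref{eq:pointwise} and applying Lemma~\ref{lem:bias} gives $\gamma\Pr[E]\le\beta+\delta$.
\end{proof}

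\subsection{The Two-Parameter Form}
We now read off Theorem 3.5 of \citet{JLNRSS20}.

\begin{corollary}\label{cor:jung}
Under the hypotheses of Theorem \ref{thm:main}, inequality \eqref{eq:jung} holds for all $0<c\le1$ and $d>0$. It also holds for $c>1$, provided that $|a_j-q_j(S)|\le\alpha+1$ always.
\end{corollary}
\begin{proof}
Put $\gamma=c+2d$. Since $\epsilon\le e^\epsilon-1$, the event in \eqref{eq:jung} is contained in the event $E$ above. If $\gamma\le1$, then $\Pr[E]\le(\beta+\delta)/\gamma\le\beta/c+\delta/d$. If $c\le1<\gamma$, then $E$ forces $a-\alpha>1$, so $\Pr[E]\le\Pr[B]\le\beta/c$. Under the proviso, $\1_B+q(S)\ge a-\alpha$ at every outcome, so \eqref{eq:pointwise} holds with $F=E$ and gives $\Pr[E]\le(\beta+\delta)/\gamma$ for every $\gamma>0$.
\end{proof}

\begin{remark}
The case $c>1$ concerns errors larger than the whole range of a query. \citet{JLNRSS20} do not state the proviso, but they use it in step (2) of the proof of their Lemma~3.3, and for $c>1$ inequality \eqref{eq:jung} can fail without it. Let $M$ ignore its data, answering $10$ to every query with probability $\beta>0$ and $1/2$ to every query otherwise. Then $M$ is $(0,0)$-differentially private and $(1,\beta)$-sample accurate, and for $c=2$, $d=1$ the two sides of \eqref{eq:jung} are $\beta$ and $\beta/2$.
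\end{remark}

Appendix \ref{app:ext} carries the argument over to the other settings they consider. Appendix \ref{app:quarter} shows that $\epsilon$ can be replaced by $\epsilon/4$ in the conclusion of Theorem \ref{thm:main}.

\section{Applications: The Gaussian Mechanism}
The Gaussian mechanism answers $q_j$ with $q_j(S)+Z_j$, where the $Z_j\sim\mathcal N(0,\sigma^2)$ are independent. These answers are unbounded, which Theorem \ref{thm:main} allows. We use the following privacy guarantee.

\begin{theorem}[\citealp{BS16}]\label{thm:bs}
For every $0<\delta<1$, the Gaussian mechanism on $k$ adaptively chosen linear queries is $(\epsilon,\delta)$-differentially private with $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$, where $\rho=k/(2n^2\sigma^2)$.
\end{theorem}

\begin{theorem}
Let $0<\beta<1$ and $0<\delta\le\beta/2$, and take $\epsilon$ from Theorem \ref{thm:bs}. With probability at least $1-\beta$, the answers of the Gaussian mechanism satisfy
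\[
\max_j|a_j-q_j(\cP)|\le\sigma\sqrt{2\ln(2k/\delta)}+\epsilon+\frac{2\delta}{\beta}.
\]
\end{theorem}
\begin{proof}
Since $\Pr[|Z_j|\ge t\sigma]\le2e^{-t^2/2}$, a union bound shows that the mechanism is $(\sigma\sqrt{2\ln(2k/\delta)},\delta)$-sample accurate. Apply Theorem \ref{thm:main} with $\gamma=2\delta/\beta$.
\end{proof}

Passing from the sample to the distribution thus adds $\epsilon+2\delta/\beta$ to the error, or $\epsilon/4+2\delta/\beta$ with Appendix \ref{app:quarter}. The corresponding quantity in \citet{JLNRSS20} is $e^\epsilon-1+6\delta/\beta$. Their finer estimates of the privacy and sample accuracy of Gaussian noise can be used here unchanged.

\section{Discussion}
The step from expectation to high probability has been the hard part of the transfer theorem. It becomes immediate once the bias bound is applied to a query that vanishes whenever the mechanism succeeds. The proof also shows what sample accuracy is for. The event that $q(S)$ is far from $q(\cP)$ depends on the dataset, so a post-processing step cannot test it. The event that $a$ is far from $q(\cP)$ depends only on the transcript, and sample accuracy lets the second event stand in for the first. It would be interesting to know whether variance-dependent guarantees like those of \citet{SL23} have equally short proofs.

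\appendix
\section{Extensions}\label{app:ext}
\subsection{Low Sensitivity Queries}
A query $q:\cX^n\to\mathbb R$ is \emph{$\Delta$-sensitive} if changing one record changes its value by at most $\Delta$. We write $q(\cP^n)$ for its mean on a fresh sample. A telescoping sum, as in \citet{BNSSSU16} and \citet{JLNRSS20}, reduces such queries to linear ones.

\begin{theorem}\label{thm:lowsens}
Let $M$ be $(\epsilon,\delta)$-differentially private and $(\alpha,\beta)$-sample accurate for $\Delta$-sensitive queries, where $\Delta>0$. For every analyst, every $\cP$ and every $0<\gamma\le1$,
\[
\Pr\Big[\max_j|a_j-q_j(\cP^n)|>\alpha+(\epsilon+\gamma)n\Delta\Big]\le\frac{\beta+\delta}{\gamma}.
\]
\end{theorem}
\begin{proof}
Rescale so that $n\Delta=1$, and subtract $\inf q_j$ from both $q_j$ and $a_j$. Every query now takes values in $[0,1]$. The proof of Theorem \ref{thm:main} applies as written, once Lemma \ref{lem:bias} is extended to $(1/n)$-sensitive $q$.

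Let $\bar q(x_1,\dots,x_i)$ be the mean of $q$ when the remaining $n-i$ records are drawn afresh from $\cP$. Any two values of $y\mapsto n\,\bar q(S_{<i},y)$ differ by at most $1$. Subtracting the infimum therefore gives a linear query $r_i$, determined by $\Pi$ and $S_{<i}$, and
\[
q(S)-q(\cP^n)=\sum_{i=1}^n\big(\bar q(S_{\le i})-\bar q(S_{<i})\big)=\frac1n\sum_{i=1}^n\big(r_i(S_i)-r_i(\cP)\big).
\]
The derivation of \eqref{eq:swap} is valid for $f=\1_F\cdot r_i$, because $(I(S'),S_{<i})$ is distributed as $(\Pi,S_{<i})$ and is independent of $S_i$. As before, it yields $\E[\1_F\cdot(r_i(S_i)-r_i(\cP)-\epsilon)]\le\delta$. Now average over $i$.
\end{proof}

\subsection{Minimization Queries}
Here the analyst submits losses $L_j:\cX^n\times\Theta\to[0,1]$ that are $\Delta$-sensitive in the dataset, and the mechanism returns parameters $\theta_j\in\Theta$. Following \citet{JLNRSS20}, set $q_j(s)=L_j(s,\theta_j)-\inf_\theta L_j(s,\theta)$ and $a_j=0$. These queries are $2\Delta$-sensitive and are determined by the transcript. Suppose the mechanism is $(\epsilon,\delta)$-differentially private and $\Pr[\max_j q_j(S)\ge\alpha]\le\beta$. Theorem \ref{thm:lowsens}, applied to the new transcript, bounds all the expected excess losses $q_j(\cP^n)$ by $\alpha+2(\epsilon+\gamma)n\Delta$, except with probability $(\beta+\delta)/\gamma$.

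\subsection{Posterior Sensitivity}
Theorem 3.1 of \citet{JLNRSS20} replaces privacy with the hypothesis that the event
\[
D=\Big\{\max_j\big|\E[q_j(S)\mid\Pi]-q_j(\cP)\big|\ge\epsilon\Big\}
\]
has probability at most $\delta$. For $0<\gamma\le1$, its conclusion also follows from \eqref{eq:pointwise}. Multiply that inequality by $1-\1_D$ and take expectations. Conditioning on $\Pi$ shows that the last term contributes at most zero. Hence $\gamma\Pr[E\setminus D]\le\beta$, and $\Pr[E]\le\beta/\gamma+\delta$.

\section{A Better Constant}\label{app:quarter}
Pure differential privacy lets the transcript shift the log-odds of any property of a record by at most $\epsilon$; see \citet{SNJ23} for a use of this familiar fact. Such a shift moves a probability by at most $\epsilon/4$. We obtain the same gain for every $\delta$ by letting the test function see both the original record and its replacement.

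\begin{lemma}\label{lem:quarter}
Under the hypotheses of Lemma \ref{lem:bias}, $\ \E[\1_F\cdot(q(S)-q(\cP)-\epsilon/4)]\le\delta$.
\end{lemma}
\begin{proof}
Put $\mu=q(\cP)$ and $w=1-\mu+e^\epsilon\mu\ge1$. The function $h_\Pi(x,y)=\1_F\cdot q(x)(1-q(y))/w$ takes values in $[0,1]$ and is determined by the transcript. With $S'$ as in Lemma \ref{lem:bias}, the same integration gives
\[
\E[h_{I(S)}(S_i,S'_i)]\le e^\epsilon\,\E[h_{I(S')}(S_i,S'_i)]+\delta=e^\epsilon\,\E[h_{I(S)}(S'_i,S_i)]+\delta,
\]
since $(S,S')$ and $(S',S)$ have the same distribution. The record $S_i'$ is independent of $(S,\Pi)$. Averaging over it and over $i$, we find
\[
\delta\ge\E\Big[\1_F\cdot\frac{q(S)(1-\mu)-e^\epsilon\mu(1-q(S))}{w}\Big]=\E\Big[\1_F\cdot\Big(q(S)-\frac{e^\epsilon\mu}{w}\Big)\Big].
\]
The function $u(t)=e^t\mu/(1-\mu+e^t\mu)$ satisfies $u(0)=\mu$ and $u'=u(1-u)\le1/4$. Therefore $e^\epsilon\mu/w=u(\epsilon)\le\mu+\epsilon/4$.
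\end{proof}

\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main},
\[
\Pr\Big[\max_j|a_j-q_j(\cP)|>\alpha+\frac\epsilon4+\gamma\Big]\le\frac{\beta+\delta}{\gamma}.
\]
\end{theorem}
\begin{proof}
In the proof of Theorem \ref{thm:main}, write $\epsilon/4$ for $\epsilon$ and use Lemma \ref{lem:quarter} in place of Lemma \ref{lem:bias}.
\end{proof}

\end{document}
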